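# A SHORT PROOF OF THE ASYMPTOTIC OPTIMALITY OF THE FINNER–DICKHAUS–ROTERS REJECTION CURVE

Claude

*Autonomous unpublished manuscript*

We give a short proof of the optimality theorem of Finner, Dickhaus and Roters, which compares $f_\alpha(t)=t/(t(1-\alpha)+\alpha)$ with the fixed rejection curves that control the false discovery rate (FDR) asymptotically. Suppose that the null $p$-values are i.i.d. uniform and independent of the others. We first show that step-up-down tests whose critical values are at most those of $f_\alpha$, and are bounded away from one, have FDR at most $\alpha+O(n^{-1/2})$, uniformly in the parameter. The argument uses no least favorable configurations and no subsequences, and it never identifies the limiting proportion of rejections. The deterministic inequality behind this bound also gives the power comparison in the theorem. The remaining assertions follow from one lemma on Dirac-uniform configurations. Finally, we point out two provisos without which the original description of $f_\alpha$ as a lower envelope fails: the endpoint $t=1$ must be set aside, and the model must not be too small.

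**1. Introduction.** Under independence, the linear step-up test of Benjamini and Hochberg [2] has FDR $\alpha n_0/n$ when $n_0$ of $n$ hypotheses are true and their $p$-values are uniform. To recover the unused part of the level, Finner, Dickhaus and Roters [6] replaced the line $t/\alpha$ by the curve $f_\alpha$, known as the asymptotically optimal rejection curve (AORC). Their main result, Theorem 5.5 in [6], justifies this name. It restricts where a curve with asymptotic FDR control can lie below $f_\alpha$. Under independence it also identifies $f_\alpha$ as the lower envelope of the valid step-up curves and compares the power of the corresponding tests.

Most of the work in [6] goes into showing that curves which follow $f_\alpha$ are valid at all. The FDR is first bounded by an expectation under a Dirac-uniform configuration (Theorem 4.3 there). The worst cases for different $n$ are then merged, along subsequences, into a single configuration (Theorem 5.1). Finally, the accumulation points of the proportion of rejections are determined (Corollary 5.1).

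Several later papers return to this question. Blanchard, Dickhaus, Roquain and Villers [3] quantify the comparison with Dirac-uniform configurations, starting again from Theorem 4.3 of [6]; their rate deteriorates as $n_0/n\to1$. Heesen and Janssen ([10], Theorem 5.1) compute the limiting worst-case FDR of step-up tests for a class of continuous, left-differentiable curves. This gives a second route to the step-up comparison with $f_\alpha$, but does not address intermediate step-up-down tests or power. Modified critical values with exact control for finite $n$ are studied in [5, 7, 9].

Our proof starts from the fact that, for critical values below those of the AORC, the FDR is bounded by a *linear* function of the expected number of false rejections. For earlier work on this expectation, see [8, 13]. The linear bound is not new. Benditkis and Janssen ([1], Lemma 3) state it for the critical values of [9] and combine it with a pathwise identity, their (5.1), and optional stopping to treat the step-down test. Theirs is the argument closest to ours. A version of the linear bound also appears in Section 5.2 of [12], but the limit taken there drops a term that does not vanish in general.

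Our observation is that the asymptotic theorem needs no stopping time. A one-line inequality bounds the number of false rejections at every threshold the test could select, with an error controlled by the Kolmogorov distance of the null $p$-values. Together with the linear bound, it replaces all three steps of [6] described above, and it gives the power comparison as well. For the converse direction we keep the idea of [6], which is to try a competing curve on Dirac-uniform configurations, and reduce the separate cases to one lemma. The only limit theorem needed is that of Glivenko and Cantelli.

Section 2 fixes notation, Section 3 derives the upper FDR bound, and Section 4 proves the optimality theorem. Remark 4.1 explains the two provisos mentioned in the abstract. Section 5, on which the main proof does not depend, recovers the other results of [6] on uniform asymptotic FDR control. Section 6 concludes.

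**2. Notation and preliminaries.** Fix $\alpha\in(0,1)$. Let $H_1,H_2,\ldots\subset\Theta$ be hypotheses with $p$-values $p_1,p_2,\ldots$, and put $I_0=\{i:\vartheta\in H_i\}$ for $\vartheta\in\Theta$. When the first $n$ hypotheses are tested, we write
$$I_{n,0}=I_0\cap\{1,\ldots,n\},\qquad n_0=|I_{n,0}|,\qquad n_1=n-n_0,\qquad \zeta_n=n_0/n.$$
The following assumption combines (D3), (I1) and (I2) of [6]. It is in force only where stated.

(I) The $p_i$, $i\in I_{n,0}$, are i.i.d. uniform on $[0,1]$ and independent of the vector of the other $n_1$ $p$-values.

For any $I_0\subseteq\mathbb N$, the *Dirac-uniform configuration* $P_{I_0}$ makes the $p_i$, $i\in I_0$, i.i.d. uniform and sets the others to zero. It satisfies (I), but need not belong to the model.

If a test makes $R_n$ rejections, $V_n$ of them of true hypotheses, its FDR and power are
$$\mathrm{FDR}_\vartheta=\mathbb E_\vartheta\frac{V_n}{R_n\vee1},\qquad \bar\beta_\vartheta=\mathbb E_\vartheta\frac{R_n-V_n}{n_1\vee1}.$$

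A *critical value function* is a continuous nondecreasing map $\rho:[0,1]\to[0,1]$ that vanishes exactly at $0$. Its *rejection curve* is $r(t)=\inf\{u:\rho(u)=t\}$, with $\inf\varnothing=\infty$. By continuity, $\rho(r(t))=t$ whenever $r(t)<\infty$, and
$$r(t)\le u\iff t\le\rho(u),\qquad t,u\in[0,1].\tag{2.1}$$

Let $p_{1:n}\le\cdots\le p_{n:n}$ be the ordered $p$-values. We say that the rank $j$ *passes* if $p_{j:n}\le\rho(j/n)$, that is, if at least $j$ of the $p$-values lie in $[0,\rho(j/n)]$. For $\lambda\in[0,1]$, let $\lambda_n$ be the least $j\in\{1,\ldots,n\}$ with $\rho(j/n)\ge\lambda$, or $n$ if there is none. By (2.1), $\lambda_n/n\ge r(\lambda)\wedge1$. The *step-up-down* (SUD) test $\varphi^r_{n,\lambda}$ (see [6, 15]) rejects the hypotheses with the $R_n$ smallest $p$-values, where
$$R_n=\max\{j:\text{all ranks from }j\wedge\lambda_n\text{ to }j\text{ pass}\},\qquad\max\varnothing=0.\tag{2.2}$$
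For $\lambda=1$ this is the step-up test, and $R_n$ is the largest rank that passes.

If $R_n<n$, the rank $R_n+1$ does not pass. Hence the test rejects $H_i$ exactly when
$$p_i\le T_n:=\rho((R_n\vee1)/n).$$
Lowering a $p$-value can only enlarge the set of passing ranks, so $T_n$ is nonincreasing in each $p_i$.

Finally, put
$$N_n(t)=|\{i\in I_{n,0}:p_i\le t\}|,\qquad D_n=\frac1n\sup_{0\le t\le1}|N_n(t)-n_0t|.$$
Let $e_m$ be the expected supremum distance between the empirical and the true distribution function of $m$ i.i.d. uniform variables. The Glivenko–Cantelli theorem and bounded convergence give $e_m\to0$. Therefore, under (I) and whatever the value of $n_0$,
$$\mathbb E D_n\le d_n:=\max_{1\le m\le n}\frac{me_m}{n}\longrightarrow0.\tag{2.3}$$

**3. Two identities for the AORC and an upper FDR bound.** Let $\rho_\alpha=f_\alpha^{-1}$. By (2.1), $r\ge f_\alpha$ is equivalent to $\rho\le\rho_\alpha$. In terms of the decreasing affine function
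$$\ell(u)=1-(1-\alpha)u,$$
we have
$$\rho_\alpha(u)\,\ell(u)=\alpha u,\qquad (1-\rho_\alpha(u))\,\ell(u)=1-u.\tag{3.1}$$
Each identity yields one lemma about the quantity
$$W_n=(n_1+V_n)/n\ \ge\ R_n/n.$$
The first lemma is the linear bound discussed in the Introduction. Its proof begins with a known inequality (cf. [4], Lemma 3.2).

LEMMA 3.1. *Assume* (I) *and $\rho\le\rho_\alpha$. Then every SUD test based on $\rho$ satisfies*
$$\mathrm{FDR}\le\alpha\zeta_n+(1-\alpha)\frac{\mathbb EV_n}{n}=\alpha+\mathbb E[\zeta_n-\ell(W_n)].\tag{3.2}$$

PROOF. Fix $i\in I_{n,0}$ and condition on the other $p$-values. Write $T(x)$ for the value of $T_n$ when $p_i=x$, and let $s>0$ be the supremum of $A=\{y\in[0,1]:y\le T(y)\}$. For $x<s$ and $y\in A$ with $y\ge x$ we have $T(x)\ge T(y)\ge y$, and hence $T(x)\ge s$. Thus $\int_A dx/T(x)\le1$. Taking expectations and summing over $i$ gives
$$\mathbb E[V_n/T_n]\le n_0.\tag{3.3}$$
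By the first identity in (3.1), the inequality $T_n\le\rho_\alpha((R_n\vee1)/n)$ can be written as
$$\frac{n}{R_n\vee1}\le\frac{\alpha}{T_n}+1-\alpha.$$
Multiply by $V_n/n$, take expectations and use (3.3). □

The second lemma is deterministic.

LEMMA 3.2. *Let $\rho\le\rho_\alpha$. If the rank $j$ passes and $t=\rho(j/n)<1$, then $w=(n_1+N_n(t))/n$ satisfies*
$$w\ge j/n\qquad\text{and}\qquad\zeta_n-\ell(w)\le\frac{D_n}{1-t}.$$

PROOF. The interval $[0,t]$ contains at least $j$ and at most $nw$ of the $p$-values. So $w\ge j/n$, and hence $t\le\rho_\alpha(w)$. By the second identity in (3.1),
$$(1-t)\zeta_n-D_n\le\frac{n_0-N_n(t)}{n}=1-w=(1-\rho_\alpha(w))\ell(w)\le(1-t)\ell(w).\qquad\square$$

THEOREM 3.1. *Let $\rho\le\rho_\alpha$ and $\rho(1)<1$. Every SUD test based on $\rho$ satisfies*
$$\zeta_n-\ell(W_n)\le\frac{D_n}{1-\rho(1)}.\tag{3.4}$$
*If* (I) *holds, it also satisfies*
$$\mathrm{FDR}\le\alpha+\frac{d_n}{1-\rho(1)}.\tag{3.5}$$

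PROOF. If $R_n=0$, the left side of (3.4) equals $-\alpha n_1/n\le0$. Otherwise apply Lemma 3.2 with $j=R_n$, for which $w=W_n$. Inserting (3.4) into (3.2) gives (3.5). □

REMARK 3.1. By Massart's inequality [11], the supremum distance for $m$ uniform variables exceeds $x>0$ with probability at most $2e^{-2mx^2}$. Integration gives $d_n\le\sqrt{\pi/(2n)}$, which is the rate stated in the abstract. Only $d_n\to0$ is used below.

**4. Asymptotic optimality of the AORC.** Let $\mathcal M_\lambda$ be the set of rejection curves $r$ such that
$$\limsup_{n\to\infty}\mathrm{FDR}_{I_0}(\varphi^r_{n,\lambda})\le\alpha\quad\text{for every }I_0\subseteq\mathbb N\text{ for which }\zeta_n\text{ converges},\tag{4.1}$$
$$\limsup_{n\to\infty}\,\sup_{\vartheta\in\Theta}\mathrm{FDR}_\vartheta(\varphi^r_{n,\lambda})\le\alpha.\tag{4.2}$$
This set contains the class of the same name in [6]; see Remark 4.1.

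To a critical value function $\rho$ we attach the continuous map
$$z:[0,1)\to(0,\infty],\qquad z(v)=\frac{1-v}{1-\rho(v)}.$$
It satisfies $z(0)=1$ and has two further properties, the second by (3.1):

(Z1) $z(v)-\zeta$ has the sign of $1-\zeta+\zeta\rho(v)-v$.

(Z2) $z(v)-\ell(v)$ has the sign of $\rho(v)-\rho_\alpha(v)$.

LEMMA 4.1. *Let $r$ satisfy* (4.1) *and let $u\in(0,1)$. Then $z(v)\le\ell(u)$ for some $v\in[u\wedge r(\lambda),u]$.*

PROOF. Suppose not. By continuity and compactness there are $\zeta\in(\ell(u),1)$ and $u'\in(u,1)$ such that $z>\zeta$ on $J=[u\wedge r(\lambda),u']$. By (Z1), there is a $\delta>0$ with
$$1-\zeta+\zeta\rho(v)\ge v+\delta\qquad\text{for all }v\in J.$$

Choose $I_0$ with $\zeta_n\to\zeta$. Under $P_{I_0}$, the fraction of $p$-values in $[0,t]$ is at least $1-\zeta+\zeta t-|\zeta_n-\zeta|-D_n$ for all $t$. So by (2.3), with probability tending to one, all ranks $j$ with $j/n\in J$ pass. For large $n$ these include the ranks from $\lceil nu\rceil\wedge\lambda_n$ to $\lceil nu\rceil$. Then $R_n\ge nu$ by (2.2), and
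$$\frac{V_n}{R_n}\ge1-\frac{n_1}{nu}\longrightarrow1-\frac{1-\zeta}{u}>\alpha.$$
This contradicts (4.1). □

THEOREM 4.1 (Asymptotic optimality of $f_\alpha$; cf. [6], Theorem 5.5).

(i) *Let $\lambda\in[0,1]$ and $r\in\mathcal M_\lambda$. Then $r\ge f_\alpha$ on $[0,\lambda]$. If $\lambda<\tau\le1$ and $r\le f_\alpha$ on $(\lambda,\tau]$, then $r=f_\alpha$ on $(\lambda,\tau]$.*

(ii) *Let $\lambda<1$ and $r\in\mathcal M_\lambda$. Suppose that no $\zeta\in(\alpha,1)$ admits two solutions $x\in(0,1)$ of $1-\zeta+\zeta\rho(x)=x$. Then $r\ge f_\alpha$ on $[0,1]$.*

(iii) *Assume* (I) *for all $\vartheta$ and $n$. Then $r\in\mathcal M_1$ if and only if $r\ge f_\alpha$ and $\rho(1)<1$. In particular,*
$$\inf_{r\in\mathcal M_1}r(t)=f_\alpha(t),\qquad0\le t<1.\tag{4.3}$$
*Further, let $\kappa\in(0,1)$ and let $\tilde r\in\mathcal M_1$ agree with $f_\alpha$ on $[0,\kappa]$. For every $r\in\mathcal M_1$ and every $\vartheta$ with $\liminf_n\zeta_n>\alpha/(\kappa(1-\alpha)+\alpha)$,*
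$$\liminf_{n\to\infty}\big[\bar\beta_\vartheta(\varphi^{\tilde r}_{n,1})-\bar\beta_\vartheta(\varphi^{r}_{n,1})\big]\ge0.\tag{4.4}$$

PROOF. For (i) and (ii), let $r\in\mathcal M_\lambda$ and suppose that $r(t)<f_\alpha(t)$ for some $t$. Then $u=r(t)$ lies in $(0,1)$ and $\rho(u)=t>\rho_\alpha(u)$, so $z(u)>\ell(u)$ by (Z2). The point $v$ of Lemma 4.1 therefore differs from $u$, and
$$r(\lambda)\le v<u,\qquad z(v)\le\ell(u)<z(0)\wedge z(u).\tag{4.5}$$

(i) By (4.5), $z(v)<\ell(v)$. Put $s=\rho_\alpha(v)$. Then (2.1) and (Z2) give
$$\lambda\le\rho(v)<s<\rho_\alpha(u)<t\qquad\text{and}\qquad r(s)>v=f_\alpha(s).$$
Thus every point $t$ with $r(t)<f_\alpha(t)$ is preceded by a point $s\in(\lambda,t)$ with $r(s)>f_\alpha(s)$. Both assertions follow.

(ii) Take $\zeta$ strictly between $\ell(u)$ and $z(0)\wedge z(u)$, so that $\zeta\in(\alpha,1)$. By (4.5), $z$ takes the value $\zeta$ both in $(0,v)$ and in $(v,u)$. By (Z1) this gives two solutions, contrary to the hypothesis.

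(iii) If $r\in\mathcal M_1$, then $r\ge f_\alpha$ by (i). Also $\rho(1)<1$, since otherwise the step-up test rejects everything and (4.1) fails for $I_0=\mathbb N$. Conversely, these two properties imply (4.1) and (4.2) by (3.5). For each $\kappa\in(0,1)$ they hold for $\rho=\rho_\alpha\wedge\kappa$, whose rejection curve equals $f_\alpha$ on $[0,\kappa]$. This proves (4.3).

For (4.4), let $R_n$ and $T_n$ refer to $\varphi^r_{n,1}$. Since $\ell(f_\alpha(\kappa))=\alpha/(\kappa(1-\alpha)+\alpha)$, there is an $\varepsilon>0$ with $\zeta_n\ge\ell(f_\alpha(\kappa))+\varepsilon$ for all large $n$. On the event $E_n=\{D_n\le\varepsilon(1-\rho(1))\}$, inequality (3.4) then yields
$$\ell(R_n/n)\ge\ell(W_n)\ge\zeta_n-\varepsilon\ge\ell(f_\alpha(\kappa)),$$
so $R_n/n\le f_\alpha(\kappa)$. If $R_n\ge1$, it follows that $T_n\le\rho_\alpha(R_n/n)\le\kappa$, and therefore $\tilde r(T_n)=f_\alpha(T_n)\le R_n/n$. By (2.1), the rank $R_n$ then passes for $\tilde r$ as well. Hence on $E_n$ the test based on $\tilde r$ rejects every hypothesis that the test based on $r$ rejects. The difference in (4.4) is thus at least $-P_\vartheta(E_n^c)$, which tends to zero by (2.3). □

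REMARK 4.1 (Comparison with the wording in [6]). Two points concern (4.3) alone.

(a) The identity is written in [6] without a range for $t$. By (iii), every $r\in\mathcal M_1$ has $r(1)=\infty$. The identity must therefore be read on $[0,1)$, or with $r\wedge1$ in place of $r$, in which case it holds on all of $[0,1]$.

(b) Definition (5.10) in [6] requires in addition that the left side of (4.1) not exceed the left side of (4.2). Call the resulting subclass $\mathcal M_\lambda^\circ$. Parts (i) and (ii), assertion (4.4) and the inequality "$\ge$" in (4.3) apply to it unchanged.

The extra requirement is treated in [6] as a mild property of the model. It holds for every $r$ if Dirac-uniform FDR values can be approximated within the model, and then $\mathcal M_\lambda^\circ=\mathcal M_\lambda$. For (4.3) to hold with $\mathcal M_1^\circ$, it also suffices that $H_1\cap\cdots\cap H_n\ne\varnothing$ for all $n$. Indeed, Simes [14] showed that for i.i.d. uniform $p$-values the event "$p_{j:n}\le j\alpha/n$ for some $j$" has probability $\alpha$. For $\kappa\in[\alpha,1)$ we have $\rho_\alpha(u)\wedge\kappa\ge\alpha u$. So the left side of (4.2) equals $\alpha$ for these critical value functions, and their curves belong to $\mathcal M_1^\circ$.

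Some condition of this kind is necessary. If at most one hypothesis is true under each $\vartheta$, then (3.2) gives $\mathrm{FDR}_\vartheta\le1/n$ for all $r\in\mathcal M_1$. Under $P_{I_0}$ with $\zeta_n\to1/2$, however, $R_n\ge n_1$, so the FDR is eventually at least $\mathbb EV_n/n\ge\zeta_n\rho(1/3)$. In such a model $\mathcal M_1^\circ$ is empty.

**5. Asymptotic FDR control for further procedures.** Theorem 3.1 covers the linearly continued and the truncated step-up procedures in Corollary 5.1 of [6], because their curves lie above $f_\alpha$ and their critical values are bounded away from one. The remaining procedure in that corollary is the SUD test based on $f_\alpha$ itself.

COROLLARY 5.1. *Assume* (I) *for all $\vartheta$ and $n$, and let $\lambda<1$. Then every rejection curve $r\ge f_\alpha$ belongs to $\mathcal M_\lambda$.*

PROOF. By Theorem 3.1 we may assume $\rho(1)=1$, so that $r(\lambda)<1$. Fix $u\in(r(\lambda),1)$ and put $k=\lceil nu\rceil\ge\lambda_n$, with $n$ so large that $k<n$. We claim that
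$$\zeta_n-\ell(W_n)\le1-u+\frac{D_n}{1-\rho_\alpha(k/n)}.$$
If $R_n\le k$, this follows as in the proof of (3.4). If $R_n>k$, the rank $k$ passes by (2.2). We then apply Lemma 3.2 with $j=k$ and use $\ell(w)-\ell(W_n)\le1-w\le1-u$. Now insert the claim into (3.2), let $n\to\infty$ using (2.3), and let $u\uparrow1$. □

Lemma 3.1 also yields the general criterion of [6], Theorem 5.1. Consider any tests that reject $H_i$ exactly when $p_i\le T_n=\rho((R_n\vee1)/n)$, where $R_n$ is their number of rejections, and that have the following properties.

(C1) For $i\in I_{n,0}$ and all $j$, $P_\vartheta(R_n\ge j\mid p_i\le t)$ is nonincreasing in $t\in(0,\rho(j/n)]$.

(C2) The vector of rejection indicators increases stochastically when the vector of $p$-values decreases stochastically.

(C3) $R_n$ is a symmetric function of the $p$-values.

Conditions (C1) and (C2) are (D1) and (A1) in [6], and (C3) is used tacitly in the proof given there. Write $I_0'=I_0\setminus\{\min I_0\}$.

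COROLLARY 5.2. *Let $\rho\le\rho_\alpha$, and assume* (I) *and* (C1)–(C3) *for all $\vartheta$ and $n$. Suppose that for every nonempty $I_0$, along every subsequence on which $\zeta_n$ has a limit $\zeta$, we have $\limsup R_n/n\le(1-\zeta)/(1-\alpha)$ almost surely under $P_{I_0'}$. Then $\limsup_n\sup_\vartheta\mathrm{FDR}_\vartheta\le\alpha$.*

PROOF. For $i\in I_{n,0}$, put $b_j=P_\vartheta(R_n\ge j\mid p_i\le\rho(j/n))$ and $b_{n+1}=0$. As in [6], condition (C1) gives
$$\mathbb E_\vartheta\frac{\mathbf 1\{p_i\le T_n\}}{T_n}=\sum_{j=1}^nP_\vartheta(R_n=j\mid p_i\le\rho(j/n))\le\sum_{j=1}^n(b_j-b_{j+1})\le1.$$
So (3.3), and with it (3.2), remains valid. Under $P_{I_0'}$ all zero $p$-values are rejected, so (C2) gives $\mathbb E_\vartheta W_n\le\mathbb E_{I_0'}R_n/n$. Hence
$$\mathrm{FDR}_\vartheta-\alpha\le(1-\alpha)\,\mathbb E_{I_0'}R_n/n-(1-\zeta_n).$$

We may assume $n_0\ge1$. By (C3) the right side then depends only on $(n_0,n_1)$. If the conclusion failed, it would stay above a positive constant along a sequence of such pairs with $n\to\infty$. Thin this sequence so that both coordinates are nondecreasing and $n_0/n$ converges. A single set $I_0$ then realizes all the pairs. Fatou's lemma, applied to $1-R_n/n$, and the hypothesis show that the upper limit of the right side is at most zero, a contradiction. □

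**6. Concluding remarks.** The bound (3.5) is uniform because it never divides an approximation error by the proportion of rejections. The factor $1/R_n$ is handled once, by (3.3), and what remains is linear in $V_n/n$. Sparse and dense alternatives therefore need no separate treatment, and no smoothness or concavity of the competing curves is required.

The bound is meant for the asymptotic theory. It is too coarse to calibrate a test for moderate $n$, for which the methods of [7] are appropriate. Nor have we reconsidered the exact limiting FDR values and finer bounds in Theorems 5.2–5.4 and Corollary 5.1 of [6], since the optimality theorem does not depend on them.

## REFERENCES

Numbered statements are cited from the arXiv versions where these are listed.

[1] BENDITKIS, J. and JANSSEN, A. (2017). Finite sample bounds for expected number of false rejections under martingale dependence with applications to FDR. *Electron. J. Stat.* **11** 1827–1857. arXiv:1608.02743.

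[2] BENJAMINI, Y. and HOCHBERG, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57** 289–300.

[3] BLANCHARD, G., DICKHAUS, T., ROQUAIN, E. and VILLERS, F. (2014). On least favorable configurations for step-up-down tests. *Statist. Sinica* **24** 1–23. arXiv:1108.5262.

[4] BLANCHARD, G. and ROQUAIN, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* **2** 963–992. arXiv:0802.1406.

[5] BLANCHARD, G. and ROQUAIN, E. (2009). Adaptive false discovery rate control under independence and dependence. *J. Mach. Learn. Res.* **10** 2837–2871. arXiv:0707.0536.

[6] FINNER, H., DICKHAUS, T. and ROTERS, M. (2009). On the false discovery rate and an asymptotically optimal rejection curve. *Ann. Statist.* **37** 596–618. arXiv:0903.5161.

[7] FINNER, H., GONTSCHARUK, V. and DICKHAUS, T. (2012). False discovery rate control of step-up-down tests with special emphasis on the asymptotically optimal rejection curve. *Scand. J. Stat.* **39** 382–397.

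[8] FINNER, H. and ROTERS, M. (2001). On the false discovery rate and expected type I errors. *Biom. J.* **43** 985–1005.

[9] GAVRILOV, Y., BENJAMINI, Y. and SARKAR, S. K. (2009). An adaptive step-down procedure with proven FDR control under independence. *Ann. Statist.* **37** 619–629.

[10] HEESEN, P. and JANSSEN, A. (2015). Inequalities for the false discovery rate (FDR) under dependence. *Electron. J. Stat.* **9** 679–716. arXiv:1410.8290.

[11] MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

[12] MESKALDJI, D. E., VAN DE VILLE, D., THIRAN, J.-P. and MORGENTHALER, S. (2011). A comprehensive error rate for multiple testing. arXiv:1112.4519.

[13] SCHEER, M. (2012). Controlling the number of false rejections in multiple hypotheses testing. Dissertation, Heinrich-Heine-Universität Düsseldorf.

[14] SIMES, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* **73** 751–754.

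[15] TAMHANE, A. C., LIU, W. and DUNNETT, C. W. (1998). A generalized step-up-down multiple test procedure. *Canad. J. Statist.* **26** 353–363.
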